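\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D_{a,b}}
\newcommand{\OG}{\hat f^{\,\mathrm{OG}}}
\newcommand{\TG}{\hat f^{\,\mathrm{TG}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\one}{\mathbf 1}

\title{The online Grenander estimator under dependence:\\ sharp regret and a repair by thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hore, Wang and Ramdas showed that the online Grenander estimator loses $O(n^{1/3})$ in cumulative log-likelihood on iid data from a monotone density, and left non-iid data open. We determine how far this guarantee extends when the conditional densities are bounded above and below. Let $\Delta$ be their expected total squared distance from the monotone class. The worst-case expected regret has exact order $n^{1/3}+(n\Delta)^{1/4}$. Thus the rate $n^{1/3}$ survives arbitrary dependence and non-stationarity if the conditional densities are monotone. We show that it also survives arbitrary non-monotonicity if the observations are independent. It fails when both assumptions are slightly violated: we construct a process whose conditional densities stay within a factor $1\pm\varepsilon$ of one monotone density, on which the estimator loses order $\sqrt{\varepsilon n}$ to that density. Finally, discarding a random half of the training data lowers the worst-case regret from $\sqrt n$ to $n^{1/3}$. These results also describe the log-wealth of the corresponding p-to-e calibrators under dependent alternatives.
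\end{abstract}

\section{Introduction}
We consider sequential estimation of a monotone density from observations that need not be independent or identically distributed. Fix $0<a<1<b<\infty$, and let $\D$ be the set of non-increasing probability densities on $[0,1]$ with values in $[a,b]$. The \emph{online Grenander} (OG) algorithm of \citet{HWR} predicts $X_t$ with
\[
\OG_t\in\operatorname*{argmax}_{f\in\D}\sum_{i<t}\log f(X_i),\qquad \OG_1\equiv1 .
\]
Any measurable rule may be used to break ties. Throughout, $c$ and $C$ are positive constants that may change from line to line and, unless stated otherwise, depend only on $a$ and $b$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

\subsection{Regret for dependent observations}
The loss and regret of a predictable sequence of densities $\hat f=(\hat f_t)$ are
\[
\mathcal L(\hat f,n)=-\sum_{t=1}^n\log\hat f_t(X_t),\qquad
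\Reg(\hat f;n)=\mathcal L(\hat f,n)-\min_{f\in\D}\mathcal L(f,n).
\]
We call $(X_t)$ an \emph{$(a,b)$-process} if it is adapted to a filtration $(\mathcal F_t)$ and, given $\mathcal F_{t-1}$, the observation $X_t$ has a density $q_t$ on $[0,1]$ with $a\le q_t\le b$. The density $q_t$ may depend on the past in any way, and need not be monotone. The \emph{monotonicity defect} of the process is
\[
\Delta_n=\sum_{t=1}^n\E\min_{p\in\D}\|q_t-p\|^2 .
\]
Taking $p\equiv1$ shows that $\Delta_n\le bn$. Using $\mathrm{KL}(q_t\|p)$ in place of the squared distance would change $\Delta_n$ only by a bounded factor.

\subsection{Earlier work on the Grenander estimator and its online versions}
The offline estimator goes back to \citet{Gre}. We use the description of it through its level sets due to \citet{Gro}. Pointwise limits under stationary dependence are studied by \citet{AH}.

The closest work is \citet{HWR}. Their Theorem~2.2 bounds the excess KL-risk of OG by $Cn^{1/3}$ for iid data with density in $\D$. Their Theorem~2.3 bounds the regret of a second algorithm, expert aggregation, by $O(\sqrt{n\log n})$ on well-spaced sequences. They give no guarantee for OG beyond the iid model, and propose non-iid alternatives for future work. \citet{SWZ} apply the OG calibrator to watermark detection, where the law of each p-value depends on the preceding text.

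OG is a follow-the-leader algorithm. In online isotonic regression such algorithms can have linear regret \citep{KKM16}, and related forward algorithms have been analyzed for data in random order \citep{KKM17}. In parametric models, plug-in maximum likelihood is known to be sensitive to misspecification \citep{GR}.

An $(a,b)$-process is an adaptive smoothed adversary in the sense of \citet{HRS}. In that framework, \citet{BRS} bound the error of least squares in well-specified regression, and show that a suitably chosen empirical risk minimizer can have error $\Omega(\sqrt n)$ on a VC class. \citet{BHS} obtain regret of order $n^{4/5}$ for a perturbed maximum likelihood predictor over VC classes. These results concern prediction of labels and do not cover OG. Our lower bound holds for every tie-breaking rule and for conditional laws arbitrarily close to a fixed law.

\subsection{Our contributions}
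\paragraph{The online Grenander algorithm.}
\begin{itemize}
\item We prove that its worst-case expected regret over processes with $\Delta_n\le\Delta$ has order $n^{1/3}+(n\Delta)^{1/4}$, with no logarithmic gap.
\item The lower bound comes from an explicit perturbation of an iid sequence. It holds even against the unperturbed density in place of the best density in hindsight.
\item For independent observations the expected regret is $O(n^{1/3})$, whatever the defect. Hence a larger order requires both dependence and non-monotonicity.
\end{itemize}

\paragraph{Thinning and sequential testing.}
\begin{itemize}
\item OG trained on a random half of the past has expected regret $O(n^{1/3})$ on every $(a,b)$-process.
\item On every such process, the OG calibrator almost surely attains the growth rate of the best fixed calibrator in $\D$.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} states the bounds and outlines the main argument. Section~\ref{sec:test} applies them to calibration. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:support}.

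\section{Online monotone density estimation under dependence}\label{sec:main}

\subsection{Sharp regret bounds for the OG algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $(a,b)$-process and every $n\ge1$,
\[
\E\,\Reg(\OG;n)\le C\bigl(n^{1/3}+(n\Delta_n)^{1/4}\bigr).
\]
\end{theorem}

The bound is $Cn^{1/3}$ whenever the conditional densities are monotone, and it never exceeds $C\sqrt n$. For instance, the mis-specified model simulated by \citet[Section~4.1]{HWR}, in which the slope of a linear density changes over time, has $\Delta_n=0$.

To show that the second term is necessary, fix $q\in\D$ and $\alpha>0$ with
\begin{equation}\label{eq:q}
a<q(1),\qquad q(0)<b,\qquad q(u)-q(v)\ge\alpha(v-u)\quad\text{for }u<v.
\end{equation}
A linear density with a small negative slope is an example. Given $\varepsilon\ge0$, draw $X_t$ from
\begin{equation}\label{eq:example}
q_t(x)=q(x)\Bigl(1+\varepsilon\one_{B_t}(x)-\varepsilon\int_{B_t}q\Bigr),\qquad
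B_t=\{x:\OG_t(x)<q(x)\}.
\end{equation}
This process slightly favors the region where the current estimate is too low. It satisfies $(1-\varepsilon)q\le q_t\le(1+\varepsilon)q$ and does not depend on the horizon.

\begin{theorem}[Lower bound]\label{thm:lower}
There are $c,\varepsilon_0,n_0>0$, depending only on $a,b,q$, such that for $0\le\varepsilon\le\varepsilon_0$ the process \eqref{eq:example} is an $(a,b)$-process and, for all $n\ge n_0$,
\[
\E\,\Reg(\OG;n)\ \ge\ \E\bigl[\mathcal L(\OG,n)-\mathcal L(q,n)\bigr]\ \ge\ c\bigl(n^{1/3}+\sqrt{\varepsilon n}\bigr).
\]
\end{theorem}

The process \eqref{eq:example} has $\Delta_n\le b^2\varepsilon^2n$. Fixing $q$ and taking $\varepsilon=\min\{\varepsilon_0,b^{-1}\sqrt{\Delta/n}\}$ therefore gives the exact order.

\begin{corollary}\label{cor:sharp}
For all sufficiently large $n$ and all $0\le\Delta\le bn$,
\[
c\bigl(n^{1/3}+(n\Delta)^{1/4}\bigr)\le\sup\E\,\Reg(\OG;n)\le C\bigl(n^{1/3}+(n\Delta)^{1/4}\bigr),
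\]
where the supremum is over $(a,b)$-processes with $\Delta_n\le\Delta$.
\end{corollary}

So the iid rate holds uniformly over this class if and only if $\Delta=O(n^{1/3})$. Requiring identical marginals does not help. Toss a fair coin at time zero. On heads, run \eqref{eq:example}. On tails, draw independently from the densities $2q-\E q_t$, with $q_t$ as in \eqref{eq:example}. Every $X_t$ then has density $q$. Since the regret of OG is nonnegative (see \eqref{eq:increments}), its lower bound is at most halved.

Independence, in contrast, removes the second term.

\begin{theorem}[Independent observations]\label{thm:indep}
If $X_1,X_2,\ldots$ are independent, with arbitrary densities taking values in $[a,b]$, then $\E\,\Reg(\OG;n)\le Cn^{1/3}$ for all $n\ge1$.
\end{theorem}

Some randomness in the data is needed for any of these upper bounds. Lemma~\ref{lem:path} gives a sequence that meets the spacing conditions of \citet[Theorem~2.3]{HWR} and on which OG has linear regret.

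\subsection{Bounding regret for the thinned Grenander algorithm}
Let $\xi_1,\xi_2,\ldots$ be iid fair bits, independent of $\mathcal F_\infty$. The \emph{thinned Grenander} (TG) algorithm predicts with
\[
\TG_t\in\operatorname*{argmax}_{f\in\D}\sum_{i<t}\xi_i\log f(X_i).
\]
It is scored on every observation, and its benchmark also uses every observation. This is the dropout perturbation that \citet{EKW} studied for finitely many experts.

\begin{theorem}[Thinning]\label{thm:thin}
For every $(a,b)$-process and every $n\ge1$, $\E\,\Reg(\TG;n)\le Cn^{1/3}$.
\end{theorem}

As \citet[Section~2.1]{HWR} note, the order $n^{1/3}$ cannot be improved even for iid data. TG needs no horizon and makes one Grenander fit per round. By Jensen's inequality, the average of $\TG_t$ over the bits is a deterministic algorithm with the same guarantee.

\subsection{Proof outline for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:outline}
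Fix a horizon $n\ge2$ and put
\[
T=\frac{5bn}{1-a},\qquad c_0=\frac{a(1-1/b)}{12},\qquad \mathcal N=\{\lfloor n/2\rfloor,\ldots,n-1\},\qquad \mu_t=\sum_{i\le t}\delta_{X_i}.
\]
We identify an integrable function with the measure that has it as density. We write $\mu(\phi)=\int\phi\,d\mu$, and $|I|$ for the length of $I$. Let $\mathcal C$ be the set of non-increasing functions from $[0,1]$ to $[0,T]$.

\medskip\noindent\textbf{Step 1: measuring sensitivity to one observation.}
An \emph{initial interval} is a set $[0,u)$ or $[0,u]$ with $0\le u\le1$. For a finite signed measure $\mu$ and $y\ge0$, let
\[
m_\mu(y)=\max_{I\text{ initial}}\{\mu(I)-y|I|\}\ge0,
\]
and let $I_\mu(y)$ be the smallest maximizer. These sets exist and decrease in $y$ (Lemma~\ref{lem:convex}). Define
\[
g_\mu=\int_0^\infty\one_{I_\mu(y)}\,dy,\qquad \phi_\mu=\min\{g_\mu,T\}\in\mathcal C,\qquad H(\mu)=\int_0^Tm_\mu(y)\,dy .
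\]
Then $g_{\mu_t}/t$ is the classical Grenander estimator. The \emph{sensitivity} of $\mu$ at $x$ is
\begin{equation}\label{eq:sigma}
\sigma_\mu(x)=H(\mu+\delta_x)-H(\mu)-\phi_\mu(x)=\int_0^Tw_\mu(x,y)\,dy,
\end{equation}
where $w_\mu(x,y)=m_{\mu+\delta_x}(y)-m_\mu(y)-\one_{I_\mu(y)}(x)$. The difference $m_{\mu+\delta_x}(y)-m_\mu(y)$ lies in $[0,1]$, is non-increasing in $x$, and equals $1$ on $I_\mu(y)$. Hence $0\le w_\mu\le1$, and $\sigma_\mu$ is a difference of two members of $\mathcal C$.

\medskip\noindent\textbf{Step 2: reducing regret to sensitivity.}
For a counting measure $\mu$, let $\Psi(\mu)=\max_{f\in\D}\mu(\log f)$. Telescoping gives
\begin{equation}\label{eq:increments}
\Reg(\OG;n)=\sum_{t=0}^{n-1}r_t,\qquad r_t=\Psi(\mu_t+\delta_{X_{t+1}})-\Psi(\mu_t)-\log\OG_{t+1}(X_{t+1}),
\end{equation}
and $0\le r_t\le\log(b/a)$. Call $\mu$ \emph{regular} if $\mu([0,1])\le n$ and $\mu((1/b,1])\ge c_0n$.

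\begin{lemma}\label{lem:dual}
Let $\mu$ be a regular counting measure. Then $I_\mu(y)\supseteq[0,1/b]$ for $y<c_0n$. There is $\lambda\in[c_0n/b,T/b]$ such that $f=\min\{b,\max\{a,g_\mu/\lambda\}\}$ belongs to $\D$ and attains $\Psi(\mu)$, and every maximizer equals $f$ almost everywhere. Moreover,
\[
\Psi(\mu+\delta_x)-\Psi(\mu)-\log f(x)\le\frac{\sigma_\mu(x)}{a\lambda}\qquad\text{for all }x .
\]
\end{lemma}

Each observation falls in $(1/b,1]$ with conditional probability at least $6c_0$, and every $t\in\mathcal N$ satisfies $t\ge n/3$. By the Azuma--Hoeffding inequality, $\mu_t$ is regular with probability at least $1-e^{-cn}$. Since $X_{t+1}$ has a conditional density,
\begin{equation}\label{eq:reduction}
\E r_t\le\frac Cn\,\E\sigma_{\mu_t}(X_{t+1})+Ce^{-cn},\qquad t\in\mathcal N .
\end{equation}

\medskip\noindent\textbf{Step 3: bounding the total sensitivity.}
This is the main estimate.

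\begin{lemma}\label{lem:key}
For every $(a,b)$-process,
\[
\sum_{t=0}^{n-1}\E\sigma_{\mu_t}(X_{t+1})\le Cn\bigl(n^{1/3}+(n\Delta_n)^{1/4}\bigr).
\]
\end{lemma}

The proof reflects the sample about its accumulated monotone drift $\nu_t$ and follows the second difference $H(\mu_t)+H(2\nu_t-\mu_t)-2H(\nu_t)$. Each observation adds its sensitivity to this potential. Because the least concave majorant is a convex function of the data, a monotone drift cannot lower the potential by more than a constant on average, however it is chosen. The non-monotone part of the drift can, and we limit its effect by restarting the potential at suitable intervals.

By \eqref{eq:reduction} and Lemma~\ref{lem:key}, $\sum_{t\in\mathcal N}\E r_t\le C(n^{1/3}+(n\Delta_n)^{1/4})$. The $r_t$ do not depend on the horizon, and $\Delta_n$ is non-decreasing. Summing this bound over the horizons $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\ldots$ and adding $r_0\le\log(b/a)$ proves Theorem~\ref{thm:upper}.

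\medskip\noindent\textbf{Step 4: deducing the lower bound from the upper bound.}
A histogram close to a strictly decreasing density needs many steps, and each step makes it sensitive to new data.

\begin{lemma}\label{lem:steps}
Let $q$ satisfy \eqref{eq:q}, and put $c_1=\min\{c_0/2,\sqrt{\alpha c_0/(8b)}\}$. If $\mu$ and $f$ are as in Lemma~\ref{lem:dual} and $0<h\le c_1\sqrt n$, then
\[
\int_0^1\sigma_\mu\ge\frac h{4b}-\frac{8h^2}{\alpha}\|f-q\|_1 .
\]
\end{lemma}

Lemma~\ref{lem:key} limits the sensitivity, so OG must stay at some distance from $q$. The bias in \eqref{eq:example} turns this distance into a loss that is linear in it, whereas the loss on iid data is quadratic. The calculation is in Appendix~\ref{app:lower}.

\section{Applying the bounds to sequential testing}\label{sec:test}
Suppose now that the $X_t$ are p-values, conditionally super-uniform under the null. Each $f\in\D$ is a p-to-e calibrator, and a predictable sequence of calibrators yields the test supermartingale $W_n(\hat f)=\prod_{t\le n}\hat f_t(X_t)$; see \citet[Section~3]{HWR}. This includes TG, since adding independent bits to the filtration preserves conditional super-uniformity. Regret is exactly the shortfall of $\log W_n$ relative to the best fixed calibrator in $\D$.

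\begin{corollary}[Growth of log-wealth]\label{cor:wealth}
Suppose the p-values form an $(a,b)$-process, and let $\bar q_n=n^{-1}\sum_{t\le n}q_t$. Then
\[
\frac1n\log W_n(\OG)-\sup_{f\in\D}\int_0^1\bar q_n\log f\longrightarrow0\qquad\text{almost surely}.
\]
If all $q_t$ are non-increasing, the supremum equals $\int_0^1\bar q_n\log\bar q_n$.
\end{corollary}

For iid p-values this recovers the OG part of Theorem~3.1 and Corollary~3.2 of \citet{HWR}. In general the benchmark is the best fixed calibrator, and an oracle that knows each $q_t$ may do better. The cost of dependence appears in the next term. Under \eqref{eq:example}, Theorems~\ref{thm:lower} and~\ref{thm:thin} give, for $n\ge n_0$,
\[
\E\log W_n(\TG)-\E\log W_n(\OG)\ge c\sqrt{\varepsilon n}-Cn^{1/3}.
\]

\section{Discussion}
Among $(a,b)$-processes, either independence or conditional monotonicity is enough for OG to keep its iid rate. Without both, Corollary~\ref{cor:sharp} gives the exact worst-case deterioration, and thinning removes it.

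The proof of Theorem~\ref{thm:upper} uses $q_t\ge a$ only to bound the conditional probability of $(1/b,1]$ from below. Its $O(n^{1/3})$ bound therefore also holds for non-increasing $q_t$ with $0\le q_t\le L<b$: take $c_0=(1-L/b)/12$ and $p_t=q_t$ below. We have not tracked the dependence of the constants on $a$ and $b$, and our results do not cover the unconstrained estimator with $a=0$ and $b=\infty$.

\begin{thebibliography}{99}
\bibitem[Anevski and H\"ossjer(2006)]{AH} Anevski, D. and O. H\"ossjer (2006). A general asymptotic scheme for inference under order restrictions. \emph{Ann. Statist.} 34, 1874--1930.
\bibitem[Bhatt et al.(2023)]{BHS} Bhatt, A., N. Haghtalab, and A. Shetty (2023). Smoothed analysis of sequential probability assignment. arXiv:2303.04845.
\bibitem[Block et al.(2024)]{BRS} Block, A., A. Rakhlin, and A. Shetty (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.
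\bibitem[Burkholder(1973)]{Bur} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\bibitem[Grenander(1956)]{Gre} Grenander, U. (1956). On the theory of mortality measurement, Part II. \emph{Skand. Aktuarietidskr.} 39, 125--153.
\bibitem[Groeneboom(1985)]{Gro} Groeneboom, P. (1985). Estimating a monotone density. \emph{Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 539--555.
\bibitem[Gr\"unwald and de Rooij(2005)]{GR} Gr\"unwald, P. and S. de Rooij (2005). Asymptotic log-loss of prequential maximum likelihood codes. \emph{COLT}.
\bibitem[Haghtalab et al.(2021)]{HRS} Haghtalab, N., T. Roughgarden, and A. Shetty (2021). Smoothed analysis with adaptive adversaries. arXiv:2102.08446.
\bibitem[Hore et al.(2026)]{HWR} Hore, R., R. Wang, and A. Ramdas (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.
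\bibitem[Kot{\l}owski et al.(2016)]{KKM16} Kot{\l}owski, W., W. M. Koolen, and A. Malek (2016). Online isotonic regression. arXiv:1603.04190.
\bibitem[Kot{\l}owski et al.(2017)]{KKM17} Kot{\l}owski, W., W. M. Koolen, and A. Malek (2017). Random permutation online isotonic regression. \emph{NeurIPS}, 4180--4189.
\bibitem[Meyer and Woodroofe(2000)]{MW} Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\bibitem[Su et al.(2026)]{SWZ} Su, W., R. Wang, and Z. Zhao (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.
\bibitem[van Erven et al.(2014)]{EKW} van Erven, T., W. Kot{\l}owski, and M. K. Warmuth (2014). Follow the leader with dropout perturbations. \emph{COLT}.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We keep the notation of Section~\ref{sec:outline}. Lemmas~\ref{lem:convex} and~\ref{lem:noise} are proved independently of this appendix.

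\subsection{Proof of Lemma~\ref{lem:dual}}
If $y<c_0n$, then $[0,1]$ gives a strictly larger value of $\mu(I)-y|I|$ than any $I\subseteq[0,1/b]$. This proves the first claim, and shows that $g_\mu\ge c_0n$ on $[0,1/b]$. Thus $\int f>1$ when $\lambda=c_0n/b$. By Lemma~\ref{lem:convex}(i), $\int g_\mu\le m_\mu(0)\le n$, so $\int f\le a+n/\lambda=1$ when $\lambda=n/(1-a)\le T/b$. By continuity, some $\lambda$ in the stated range gives $f\in\D$.

Let $\nu$ be a counting measure of mass $k$. For $f'\in\D$ put $A_y=\{\lambda f'>y\}$. We have $\log f'=\log a+\int_{\lambda a}^{\lambda b}\one_{A_y}\,dy/y$ and $\int_{\lambda a}^{\lambda b}|A_y|\,dy=\lambda(1-a)$. Therefore
\begin{align}
\nu(\log f')&=k\log a+\lambda(1-a)+\int_{\lambda a}^{\lambda b}\{\nu(A_y)-y|A_y|\}\frac{dy}y\notag\\
&\le k\log a+\lambda(1-a)+\int_{\lambda a}^{\lambda b}m_\nu(y)\frac{dy}y.\label{eq:dual}
\end{align}
Equality holds for $\nu=\mu$ and $f'=f$, since the same two identities then hold with $I_\mu(y)$ in place of $A_y$. So $f$ attains $\Psi(\mu)$. If $f'$ does too, then $A_y$ attains $m_\mu(y)$ for almost every $y\in[\lambda a,\lambda b]$. Wherever the convex function $m_\mu$ is differentiable, all maximizing intervals have length $-m_\mu'(y)$. Hence $f'=f$ almost everywhere.

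Finally, apply \eqref{eq:dual} to $\nu=\mu+\delta_x$ and subtract the equality for $\mu$:
\[
\Psi(\mu+\delta_x)-\Psi(\mu)\le\log f(x)+\int_{\lambda a}^{\lambda b}w_\mu(x,y)\frac{dy}y\le\log f(x)+\frac{\sigma_\mu(x)}{a\lambda}.
\]
The last step uses $w_\mu\ge0$ and $\lambda b\le T$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:key}}
Let $p_t$ be the $L^2$ projection of $q_t$ onto $\D$, and let $e_t=q_t-p_t$. Both are predictable. Fix an integer $1\le\tau\le n$, and consider an epoch $0\le s<s'\le n$ with $s'-s\le\tau$. For $s\le t\le s'$ put
\[
\nu_t=\mu_s+\sum_{i=s+1}^tp_i,\qquad \mu_t'=2\nu_t-\mu_t,\qquad Z_t=H(\mu_t)+H(\mu'_t)-2H(\nu_t).
\]
Note that $Z_s=0$. Also put $d_t=\phi_{\mu_t}-\phi_{\mu'_t}$ and $D=\sum_{i=s+1}^{s'}\E\|e_i\|^2$.

\medskip\noindent\textbf{Growth of the potential.}
Write $X,p,e$ for $X_{t+1},p_{t+1},e_{t+1}$. In one step, the measures $\mu_t,\mu'_t,\nu_t$ change by $\delta_X$, $2p-\delta_X$ and $p$. Applying \eqref{eq:sigma}, \eqref{eq:grad} and \eqref{eq:smooth} to them, respectively, gives
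\[
Z_{t+1}-Z_t\ge\sigma_{\mu_t}(X)+d_t(X)+2\langle\phi_{\mu'_t}-\phi_{\nu_t},p\rangle-\|p\|^2 .
\]
Since $\E[d_t(X)\mid\mathcal F_t]=\langle d_t,p+e\rangle$,
\begin{equation}\label{eq:drift}
\E[Z_{t+1}-Z_t]\ge\E\sigma_{\mu_t}(X)+\E\langle d_t,e\rangle+\E\langle\phi_{\mu_t}+\phi_{\mu'_t}-2\phi_{\nu_t},p\rangle-b^2 .
\end{equation}
By Lemma~\ref{lem:convex}(iv), the last inner product is at least $-b\,m_{\mu_t}(T)-b\,m_{\mu'_t}(T)$. Both $\mu_t$ and $\mu'_t$ are at most $\mu_n$ plus $2bn$ times Lebesgue measure, and $T\ge5bn$. Hence both $m_{\mu_t}(T)$ and $m_{\mu'_t}(T)$ are at most
\[
m_{\mu_n}(3bn)\le\max_{1\le k\le n}\bigl\{\mu_n([0,k/n])-3b(k-1)\bigr\}.
\]
Successive conditioning gives $\E\exp\{\mu_n([0,k/n])\}\le\exp(2bk)$. Using $z\le\exp z$, the maximum has expectation at most $\sum_{k\ge1}\exp(3b-bk)\le C$. So the last two terms of \eqref{eq:drift} sum to at least $-C$.

\medskip\noindent\textbf{Size of the potential.}
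Let $Y_t=(\mu_t-\nu_t)(d_t)$. By \eqref{eq:grad} and \eqref{eq:firm},
\[
Z_t\le Y_t,\qquad\|d_t\|^2\le2Y_t .
\]
We have $\mu_t-\nu_t=\sum_{i=s+1}^t(\delta_{X_i}-q_i)+\sum_{i=s+1}^te_i$. Apply Lemma~\ref{lem:noise} with $\theta=1/8$ to the first sum, and call the resulting variable $S_t$. Apply $\langle u,d_t\rangle\le2\|u\|^2+\|d_t\|^2/8$ to the second. Then
\[
Y_t\le8S_t+2\tau\sum_{i=s+1}^{s'}\|e_i\|^2+\tfrac14\|d_t\|^2 .
\]
The last term is at most $Y_t/2$. It follows that
\[
\E Y_t\le A:=C\bigl(n+(n\tau)^{2/3}+\tau D\bigr),\qquad s\le t\le s'.
\]

\medskip\noindent\textbf{Summing over epochs.}
We have $|\langle d_t,e\rangle|\le Y_t/\tau+\tau\|e\|^2/2$. Summing \eqref{eq:drift} over the epoch gives
\[
\sum_{t=s}^{s'-1}\E\sigma_{\mu_t}(X_{t+1})\le\E Z_{s'}+A+\tau D/2+C\tau\le CA.
\]
The horizon splits into at most $2n/\tau$ epochs, so
\[
\sum_{t=0}^{n-1}\E\sigma_{\mu_t}(X_{t+1})\le C\bigl(n^2/\tau+n^{5/3}\tau^{-1/3}+\tau\Delta_n\bigr).
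\]
Let $\Delta=\max\{\Delta_n,n^{1/3}\}\le bn$ and choose $\tau=\lceil n^{5/4}\Delta^{-3/4}\rceil\le n$. Each of the three terms is then at most $Cn^{5/4}\Delta^{1/4}$, which is the claim.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:steps}}
The choice of $c_1$ ensures $h<c_0n$ and $h/\lambda\le\alpha/(8h)$. For $y\in[h,T]$, let $J_y=I_\mu(y-h)\setminus I_\mu(y)$. We have $|I_\mu(y)|\ge1/b$ for $y\le h$ by Lemma~\ref{lem:dual}. We also have $|I_\mu(y)|\le n/y$, because $m_\mu\ge0$. As $T-h\ge4bn$,
\begin{equation}\label{eq:total}
\int_h^T|J_y|\,dy=\int_0^h|I_\mu(y)|\,dy-\int_{T-h}^T|I_\mu(y)|\,dy\ge\frac h{2b}.
\end{equation}
Call $y$ \emph{short} if $|J_y|\le1/(2h)$, and \emph{long} otherwise.

Optimality of $I_\mu(y-h)$ gives $\mu(J_y)\ge(y-h)|J_y|$. For $x\in J_y$, using $I_\mu(y-h)$ as a candidate in $m_{\mu+\delta_x}(y)$ therefore gives $w_\mu(x,y)\ge1-h|J_y|$. Hence
\begin{equation}\label{eq:short}
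\int_0^1\sigma_\mu\ge\frac12\int_{\text{short}}|J_y|\,dy .
\end{equation}

Now let $y$ be long. On $J_y$ we have $y-h\le g_\mu\le y$, so $f$ varies by at most $h/\lambda\le\alpha/(8h)$. Pair each point in the left half of $J_y$ with the point at distance $|J_y|/2$ to its right. The values of $q$ within a pair differ by at least $\alpha/(4h)$. Thus
\[
\int_{J_y}|f-q|\ge\frac{\alpha|J_y|}{16h}.
\]
A given $x$ lies in $J_y$ only if $g_\mu(x)\le y\le g_\mu(x)+h$. Integrating over $y$ gives $\int_{\text{long}}|J_y|\,dy\le16h^2\|f-q\|_1/\alpha$. Together with \eqref{eq:total} and \eqref{eq:short}, this proves the lemma.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound}\label{app:lower}
Take $\varepsilon_0\le1/2$ small enough that $(1\pm\varepsilon_0)q$ takes values in $[a,b]$. Each $q_t$ integrates to one, so \eqref{eq:example} is an $(a,b)$-process, with $\Delta_n\le b^2\varepsilon^2n$. Put
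\[
K=n^{1/3}+\sqrt{\varepsilon n},\qquad\eta_t=\|\OG_t-q\|_1,\qquad\bar\eta=\frac1{\#\mathcal N}\sum_{t\in\mathcal N}\E\eta_{t+1}.
\]
By Lemma~\ref{lem:key} and $q_t\ge a$, the average of $\E\int\sigma_{\mu_t}$ over $t\in\mathcal N$ is at most $C_1K$, where $C_1$ depends only on $a,b$. Set $h=16bC_1K$. If $\varepsilon_0$ is small and $n_0$ is large, then $h\le c_1\sqrt n$, and each $\mu_t$ with $t\in\mathcal N$ is regular with probability at least $1/2$. Use Lemma~\ref{lem:steps} when $\mu_t$ is regular and $\sigma_{\mu_t}\ge0$ otherwise. This gives
\[
\frac h{16b}=C_1K\ge\frac h{8b}-\frac{8h^2}\alpha\bar\eta,
\]
and so $\bar\eta\ge c/K$.

The conditional expected loss of OG relative to $q$ in round $t$ is
\[
\int q_t\log\frac q{\OG_t}=\Bigl(1-\varepsilon\int_{B_t}q\Bigr)\mathrm{KL}(q\|\OG_t)+\varepsilon\int_{B_t}q\log\frac q{\OG_t}\ \ge\ \frac{\eta_t^2}4+\frac{\varepsilon\eta_t}2 .
\]
Here we used Pinsker's inequality, the bound $u\log(u/v)\ge u-v$, and $\int_{B_t}(q-\OG_t)=\eta_t/2$. Every round thus contributes a nonnegative amount. Since $\#\mathcal N\ge n/2$, Jensen's inequality yields
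\[
\E\bigl[\mathcal L(\OG,n)-\mathcal L(q,n)\bigr]\ge c\Bigl(\frac n{K^2}+\frac{\varepsilon n}K\Bigr).
\]
If $\sqrt{\varepsilon n}\le n^{1/3}$, then $n/K^2\ge K/8$. Otherwise $\varepsilon n/K\ge K/4$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:indep}: independent observations}
This proof and the next bound sensitivity by the covariance between the fit and the noise, as in the degrees-of-freedom calculation of \citet{MW} for Gaussian regression.

Fix $t\in\mathcal N$. Let $\mu=\mu_{t+1}$, $\nu=\sum_{i\le t+1}q_i$ and $Y=(\mu-\nu)(\phi_\mu-\phi_\nu)$. Lemma~\ref{lem:noise} with $\theta=1/2$ and \eqref{eq:firm} give $Y\le2S+Y/2$. As $\nu$ is deterministic,
\begin{equation}\label{eq:cov}
\sum_{i\le t+1}\E\bigl[\phi_\mu(X_i)-\langle\phi_\mu,q_i\rangle\bigr]=\E Y\le Cn^{4/3}.
\end{equation}
Let $\mu^i=\mu-\delta_{X_i}$. By \eqref{eq:grad} and Lemma~\ref{lem:convex}(iii),
\[
\phi_\mu(X_i)\ge\phi_{\mu^i}(X_i)+\sigma_{\mu^i}(X_i),\qquad\langle\phi_\mu,q_i\rangle\le\langle\phi_{\mu^i},q_i\rangle+b .
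\]
Since $X_i$ is independent of $\mu^i$, the $i$th term in \eqref{eq:cov} is at least $\E\sigma_{\mu^i}(X_i)-b$. Swapping coordinates $i$ and $t+1$ changes the joint density by a factor of at most $(b/a)^2$. Therefore $\E\sigma_{\mu^i}(X_i)\ge(a/b)^2\,\E\sigma_{\mu_t}(X_{t+1})$, and \eqref{eq:cov} gives $\E\sigma_{\mu_t}(X_{t+1})\le Cn^{1/3}$. Now use \eqref{eq:reduction} and sum over dyadic horizons as in Step~3.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:thin}: thinning}
Work in the filtration generated by $\mathcal F_t$ and $\xi_1,\ldots,\xi_t$. Let $\tilde\mu_t=\sum_{i\le t}\xi_i\delta_{X_i}$, and define $\tilde r_t$ as in \eqref{eq:increments} with $\tilde\mu_t$ and $\TG$. Then
\[
\Psi(\tilde\mu_n)=\sum_{t=0}^{n-1}\xi_{t+1}\bigl\{\log\TG_{t+1}(X_{t+1})+\tilde r_t\bigr\},
\]
and $\xi_{t+1}$ is independent of the term it multiplies. Inserting a maximizer for $\mu_n$ shows that $\E\Psi(\tilde\mu_n)\ge\E\Psi(\mu_n)/2$. Hence
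\[
\E\,\Reg(\TG;n)\le\sum_{t=0}^{n-1}\E\tilde r_t .
\]
An observation is both retained and in $(1/b,1]$ with conditional probability at least $6c_0$. So \eqref{eq:reduction} holds for $\tilde r_t$ and $\tilde\mu_t$. As $q_{t+1}\le b$, it suffices to prove $\E\int\sigma_{\tilde\mu_t}\le Cn^{1/3}$ for $t\in\mathcal N$.

Fix such a $t$, and write $\mu=\tilde\mu_t$, $\mu^\circ=\mu_t-\mu$ and $\nu=\mu_t/2$. Lemma~\ref{lem:noise} applies to
\[
M=\mu-\tfrac12\sum_{i\le t}q_i\qquad\text{and}\qquad M^\circ=\mu^\circ-\tfrac12\sum_{i\le t}q_i,
\]
and gives variables $S,S^\circ$ with means at most $Cn^{4/3}$. Since $\mu-\nu=(M-M^\circ)/2$, the quantity $Y=(\mu-\nu)(\phi_\mu-\phi_\nu)$ satisfies $Y\le S+S^\circ+Y/2$, by \eqref{eq:firm}. Given the data, $(\mu-\nu)(\phi_\nu)$ has mean zero. Thus
\[
\sum_{i\le t}\E\bigl[(\xi_i-\tfrac12)\phi_\mu(X_i)\bigr]=\E Y\le Cn^{4/3}.
\]
Let $\mu^i=\mu-\xi_i\delta_{X_i}$. Averaging over $\xi_i$ and using \eqref{eq:grad}, the $i$th term equals
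\[
\tfrac14\E\bigl[\phi_{\mu^i+\delta_{X_i}}(X_i)-\phi_{\mu^i}(X_i)\bigr]\ge\tfrac14\E\sigma_{\mu^i}(X_i)=\tfrac12\E\bigl[(1-\xi_i)\sigma_\mu(X_i)\bigr].
\]
Hence $\E\mu^\circ(\sigma_\mu)\le Cn^{4/3}$.

It remains to pass from the discarded points to Lebesgue measure. By Step~1, $\sigma_\mu$ is a difference of two members of $\mathcal C$, and $0\le\sigma_\mu\le T$. Lemma~\ref{lem:noise} with $\theta=at/(4T)\in[c,1]$ gives
\[
\frac{at}2\int\sigma_\mu\le\mu^\circ(\sigma_\mu)-M^\circ(\sigma_\mu)\le\mu^\circ(\sigma_\mu)+CS^\circ+\frac{at}4\int\sigma_\mu .
\]
Taking expectations yields $\E\int\sigma_\mu\le Cn^{1/3}$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:wealth}}
We have $\log W_n(\OG)=\Psi(\mu_n)-\Reg(\OG;n)$. Theorem~\ref{thm:upper} gives $\sum_j2^{-j}\E\,\Reg(\OG;2^j)<\infty$. The regret is nonnegative and non-decreasing by \eqref{eq:increments}, so it is $o(n)$ almost surely. Writing $\log f$ as an integral over its level sets,
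\[
\Bigl|\frac{\Psi(\mu_n)}n-\sup_{f\in\D}\int\bar q_n\log f\Bigr|\le\log(b/a)\sup_{I\text{ initial}}\Bigl|\frac{\mu_n(I)}n-\int_I\bar q_n\Bigr| .
\]
For each $I=[0,u]$ with $u$ rational, the last difference tends to zero almost surely, by the strong law for bounded martingale differences. Monotonicity in $I$ and $\bar q_n\le b$ make the convergence uniform. The final claim holds because $\bar q_n\in\D$ in that case.\hfill$\blacksquare$

\section{Supporting lemmas}\label{app:support}

\begin{lemma}[Level sets and convexity]\label{lem:convex}
Let $\mu,\mu',\nu$ be finite signed measures on $[0,1]$.
\begin{enumerate}
\item[(i)] The set $I_\mu(y)$ exists. If $\mu\le\nu$ and $y\le y'$, then $I_\mu(y')\subseteq I_\nu(y)$. Also, $m_\mu(y)-m_\mu(y')=\int_y^{y'}|I_\mu(z)|\,dz$.
\item[(ii)] With $p$ any function in $L^2[0,1]$,
\begin{gather}
(\mu-\nu)(\phi_\nu)\le H(\mu)-H(\nu)\le(\mu-\nu)(\phi_\mu),\label{eq:grad}\\
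\|\phi_\mu-\phi_\nu\|^2\le(\mu-\nu)(\phi_\mu-\phi_\nu),\label{eq:firm}\\
H(\nu+p)\le H(\nu)+\langle\phi_\nu,p\rangle+\tfrac12\|p\|^2.\label{eq:smooth}
\end{gather}
\item[(iii)] For every $x$, $\phi_{\mu+\delta_x}\ge\phi_\mu$ and $\int(\phi_{\mu+\delta_x}-\phi_\mu)\le1$.
\item[(iv)] If $\nu=(\mu+\mu')/2$ and $p:[0,1]\to[0,b]$ is non-increasing, then
\[
\langle\phi_\mu+\phi_{\mu'}-2\phi_\nu,p\rangle\ge-b\,m_\mu(T)-b\,m_{\mu'}(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Initial intervals are totally ordered, and $\mu(I)-y|I|$ is continuous along monotone sequences. This gives a maximizer, and then a smallest one. Suppose $J=I_\mu(y')\setminus I_\nu(y)$ is nonempty. Minimality of $I_\mu(y')$ gives $\mu(J)>y'|J|$. Then $\nu(J)>y|J|$, contradicting the optimality of $I_\nu(y)$. Finally, $m_\mu$ is convex and Lipschitz, with subgradient $-|I_\mu(y)|$ at $y$.

(ii) For $\phi\in\mathcal C$,
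\[
\mu(\phi)-\tfrac12\|\phi\|^2=\int_0^T\bigl\{\mu(\{\phi>y\})-y|\{\phi>y\}|\bigr\}\,dy\le H(\mu),
\]
with equality for $\phi_\mu=\int_0^T\one_{I_\mu(y)}\,dy$. As $\mathcal C$ is convex, first-order optimality at $\phi_\mu$ improves the right side to $H(\mu)-\frac12\|\phi-\phi_\mu\|^2$. Taking $\phi=\phi_\nu$, and then exchanging $\mu$ and $\nu$, gives
\[
(\mu-\nu)(\phi_\nu)+\tfrac12\|\phi_\mu-\phi_\nu\|^2\le H(\mu)-H(\nu)\le(\mu-\nu)(\phi_\mu)-\tfrac12\|\phi_\mu-\phi_\nu\|^2 .
\]
This implies \eqref{eq:grad} and \eqref{eq:firm}. For \eqref{eq:smooth}, take $\mu=\nu+p$ and use $\langle p,u\rangle-\frac12\|u\|^2\le\frac12\|p\|^2$.

(iii) The first claim follows from (i). Also by (i), the integral equals $(m_{\mu+\delta_x}-m_\mu)(0)-(m_{\mu+\delta_x}-m_\mu)(T)\le1$.

(iv) By (i), $m_\mu(y)=m_\mu(T)+\int(\phi_\mu-y)_+$ for $y\le T$. Hence, for $u\in[0,1]$,
\[
m_\mu(T)+\int_0^u\phi_\mu=\min_{0\le y\le T}\{m_\mu(y)+yu\},
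\]
the minimum being attained at $y=\phi_\mu(u)$. The function $m_\mu(y)$ is jointly convex in $(\mu,y)$, so the right side is convex in $\mu$. Since $m_\nu(T)\ge0$,
\[
\int_0^u(\phi_\mu+\phi_{\mu'}-2\phi_\nu)\ge-m_\mu(T)-m_{\mu'}(T).
\]
Now integrate, using $p=\int_0^b\one_{\{p>z\}}\,dz$.
\end{proof}

\begin{lemma}[Martingale noise]\label{lem:noise}
Let $\zeta_1,\ldots,\zeta_\tau$ be adapted random measures, each either zero or a unit point mass. Suppose that the conditional mean of $\zeta_i$ given the past has a density $v_i\le b$, and let $M=\sum_{i\le\tau}(\zeta_i-v_i)$. There is a random variable $S\ge0$ with $\E S\le C(n+(n\tau)^{2/3})$ such that, almost surely,
\[
|M(\phi-\phi')|\le S/\theta+\theta\|\phi-\phi'\|^2\qquad\text{for all }\phi,\phi'\in\mathcal C,\ \theta\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $R=2b+(\tau^2/n)^{1/3}$, and define
\[
\kappa(x)=\sup\bigl\{(|M(I)|-R)_+/|I|:\ I\text{ an interval},\ x\in I,\ |I|>0\bigr\}.
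\]
The atoms are almost surely distinct, so $|M(I)|\le R+\int_I\kappa$ for every interval, including single points. The sets $\{\phi>y\}$ and $\{\phi'>y\}$ differ by an interval. Integrating over $y\in[0,T]$ gives
\[
|M(\phi-\phi')|\le RT+\int\kappa\,|\phi-\phi'| .
\]
So the inequality holds with $S=RT+\|\kappa\|^2/4$, and it suffices to show that $\E\kappa(x)^2\le C\tau^2/R^2$ for each $x$.

Fix $x$. Let $\omega(\ell)$ be the supremum of $|M(I)|$ over subintervals of the window $[x-\ell,x+\ell]\cap[0,1]$. We claim that
\begin{equation}\label{eq:window}
\E(\omega(\ell)-R)_+^2\le C\min\{\tau\ell,(\tau\ell)^3/R^4\}.
\end{equation}
Grouping intervals by dyadic length then gives the required bound:
\[
\E\kappa(x)^2\le\sum_{j\ge0}4^{j+1}\E(\omega(2^{-j})-R)_+^2\le C\sum_{j\ge0}\min\{\tau2^j,\tau^32^{-j}/R^4\}\le C\tau^2/R^2 .
\]

Suppose first that $\tau\ell<1$, and let $N$ count the atoms in the window. The densities $v_i$ give it total mass less than $2b\le R$. Since $R>2$, we get $(\omega(\ell)-R)_+^2\le N^6\one_{\{N\ge3\}}/R^4$. A union bound gives $\mathbb P(N\ge k)\le(2b\tau\ell)^k/k!$. Summing over $k\ge3$ proves \eqref{eq:window}.

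Suppose now that $\tau\ell\ge1$. We use the martingale Rosenthal inequality \citep[Theorem~21.1]{Bur}: for martingale differences $z_i$ with conditional variances $s_i^2$,
\[
\E\Bigl|\sum_iz_i\Bigr|^6\le C\,\E\Bigl(\sum_is_i^2\Bigr)^3+C\sum_i\E|z_i|^6 .
\]
Bisect the window repeatedly, down to the level $j_*$ with $2^{j_*}\le\tau\ell<2^{j_*+1}$. For a cell $I$ at level $j\le j_*$, the inequality gives $\E|M(I)|^6\le C(\tau\ell2^{-j})^3$. The maximum of $|M(I)|$ over the $2^j$ cells at this level therefore has $L^6$ norm at most $C\sqrt{\tau\ell}\,2^{-j/3}$.

An initial segment of the window that ends at a grid point is a union of at most one cell from each level. Any other initial segment lies between two consecutive such segments. Its $M$-mass lies within $4b$ of the range spanned by theirs, because the $\zeta_i$ are nonnegative and $\sum_iv_i$ gives each finest cell mass at most $4b$. Every subinterval is a difference of two initial segments. Summing over levels gives $\E\omega(\ell)^6\le C(\tau\ell)^3$. Now \eqref{eq:window} follows from $(\omega-R)_+^2\le\min\{\omega^2,\omega^6/R^4\}$.
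\end{proof}

\begin{lemma}[Linear regret on a well-spaced sequence]\label{lem:path}
For all large $n$ there are $x_1,\ldots,x_n\in[0,1-n^{-2}]$, with pairwise distances at least $n^{-3}$, on which $\Reg(\OG;n)\ge\frac n2\log b-C$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. Take $x_i=i/(k+1)$ for $i\le k$, and $x_{k+j}=jn^{-3}$ for $1\le j\le n-k$. Every $f\in\D$ has $\sum_{i\le k}f(x_i)\le k+1$. By \eqref{eq:increments} and Jensen's inequality, the log-likelihood of OG over the first $k$ rounds is at most $\Psi(\mu_k)\le1$.

Before round $k+j$, the counting measure $\mu$ is regular. For $y<k+1$, extending any smaller initial interval to $[0,x_k]$ strictly increases $\mu(I)-y|I|$. Thus $g_\mu\ge k+1$ on $[0,x_k]$. For large $n$, the normalization in Lemma~\ref{lem:dual} then forces $\lambda\ge k$.

An interval that starts just after $(j-1)n^{-3}$ and contains $i\ge1$ points has length at least $i\{(k+1)^{-1}-n^{-2}\}$. Hence $g_\mu\le k+C$ to the right of $(j-1)n^{-3}$. By Lemma~\ref{lem:dual} and monotonicity, $\OG_{k+j}(x_{k+j})\le1+C/n$. So the total log-likelihood of OG is at most $C$. The density equal to $b$ on $[0,n^{-2}]$ and constant elsewhere has log-likelihood at least $(n-k)\log b-C$.
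\end{proof}

\end{document}
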